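# How much model bias can the slope heuristics tolerate?

Claude

*Autonomous unpublished manuscript*

Theorem 1 of Arlot's rejoinder (2019b) validates the slope heuristics for some collections in which every model is biased. It is followed by the question of whether its assumptions can be weakened further. This note answers the question for three uses of the dimension jump: estimating the variance (Section 1), selecting a model (Section 2), and matching the best estimator with leading constant one (Section 3). For the last use, the bias needs to be neither small nor nearly constant. It suffices that the least biased model be large and overfit by some margin, and we show that this threshold is sharp.

Bold numbers point to the survey (Arlot, 2019a), and numbers starting with R point to the rejoinder.

## 1. Dimension jump under arbitrary model bias (Sections **2** and R.1)

We observe $Y=F+\varepsilon\in\mathbb R^n$ with $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, where $F$ and $\sigma>0$ are unknown. Let $(S_m)_{m\in\mathcal M}$ be a collection of $M<\infty$ linear subspaces, with dimensions $D_m$ and orthogonal projections $\Pi_m$. Let $N=\max_m D_m\ge1$, and set
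$$
F_m=\Pi_mF,\qquad \widehat F_m=\Pi_mY,\qquad L_m=\|\widehat F_m-F\|^2,\qquad G_C(m)=\|Y-\widehat F_m\|^2+CD_m .
$$
Losses are not divided by $n$. For $C\ge0$, let $\widehat m(C)$ be any minimizer of $G_C$. We locate the jump by the threshold rule of Eq. **(20)**:
$$
\widehat C(T)=\inf\{C\ge0: D_{\widehat m(C)}\le T\}.
$$

As in the rejoinder, $B=\min_m n^{-1}\|F-F_m\|^2$ is attained at $m_1$, and $B'$ is the same minimum over the models of dimension at most $D_{m_1}/20$. For polynomial collections, the rejoinder obtains a jump at $\sigma^2(1+o(1))$ when
$$
D_{m_1}\gg\sqrt{n\log n},\qquad B'=O(\sigma^2),\qquad B'-B\ll\sigma^2D_{m_1}/n .\tag{1}
$$

Which of these conditions does the jump require? Define
$$
\Delta_m=\|F-F_m\|^2-nB,\qquad \rho_m=\max_{j\in\mathcal M}\bigl\{\|F_j-F_m\|-3\sqrt{\Delta_j}\bigr\}.
$$
Thus $\rho_m$ measures how far from $F_m$ the nearly best approximations of $F$ can lie. We have
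$$
0\le\rho_m\le2\|F-F_m\|,\qquad \rho_m\le\rho_{m_1}+\|F_m-F_{m_1}\|\le2\rho_{m_1}+3\sqrt{\Delta_m}.\tag{2}
$$
The first bound follows by taking $j=m_1$, and the second from $\|F_j-F_m\|\le\sqrt{nB}+\sqrt{\Delta_j}+\|F-F_m\|$. The other two follow from the triangle inequality and the definition of $\rho_{m_1}$. If $S_{m_1}$ contains all the models, then $\|F_j-F_{m_1}\|^2=\Delta_j$, so $\rho_{m_1}=0$ however large $B$ is.

**Theorem 1.** *Let $m\in\mathcal M$ and $x>0$. For $t\ge0$, define*
$$
w_m(t)=2\sigma^2\sqrt{x(t+D_m)}+\sigma\rho_m\sqrt{8x}+38\sigma^2x,
\qquad
\eta_m(t)=\frac{\Delta_m+w_m(t)}{\sigma^2|t-D_m|}\quad(t\ne D_m).
$$
*With probability at least $1-(M-1)e^{-x}$, the following hold for all $C,t\ge0$:*
$$
t<D_m\ \text{ and }\ C\le(1-\eta_m(t))\sigma^2\quad\Longrightarrow\quad D_{\widehat m(C)}\ge t,\tag{3}
$$
$$
t>D_m\ \text{ and }\ C\ge(1+\eta_m(t))\sigma^2\quad\Longrightarrow\quad D_{\widehat m(C)}\le t,\tag{4}
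$$
$$
\tfrac12\Delta_{\widehat m(C)}\le\Delta_m+(C-\sigma^2)(D_m-D_{\widehat m(C)})+w_m(D_{\widehat m(C)}).\tag{5}
$$

*Proof.* By scaling, we take $\sigma=1$.

**Step 1: concentration.** We use a standard variant of Lemma 1 of Laurent and Massart (2000). If $A$ is symmetric with operator norm at most one and $v\in\mathbb R^n$, then with probability at least $1-e^{-x}$,
$$
\varepsilon^\top A\varepsilon-\operatorname{tr}A+\langle v,\varepsilon\rangle\le2\sqrt{x\nu}+2x,
\qquad \nu=\operatorname{tr}(A^2)+\|v\|^2/2.\tag{6}
$$
Indeed, in an eigenbasis of $A$ with eigenvalues $a_i$, the log-Laplace transform of the left-hand side at $s\in(0,1/2)$ is
$$
\sum_i\Bigl[-sa_i-\tfrac12\log(1-2sa_i)+\frac{s^2v_i^2}{2(1-2sa_i)}\Bigr]\le\frac{s^2\nu}{1-2s}.
$$
Chernoff's bound with $s=\sqrt x/(\sqrt\nu+2\sqrt x)$ gives (6), the case $\nu=0$ being trivial.

The matrix $\Pi_j-\Pi_k$ has operator norm at most one. Since $0\le\operatorname{tr}(\Pi_j\Pi_k)\le\min\{D_j,D_k\}$, it also satisfies
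$$
|D_j-D_k|\le\operatorname{tr}\bigl[(\Pi_j-\Pi_k)^2\bigr]\le D_j+D_k.\tag{7}
$$

**Step 2: comparison with $m$ (proof of Eq. (5)).** For every $j$,
$$
G_C(m)-G_C(j)=\Delta_m-\Delta_j+C(D_m-D_j)+\varepsilon^\top(\Pi_j-\Pi_m)\varepsilon+2\langle F_j-F_m,\varepsilon\rangle .
$$
Apply (6) for each $j\ne m$. With probability at least $1-(M-1)e^{-x}$, for all $j$ the last two terms add up to at most
$$
D_j-D_m+2\sqrt{x(D_j+D_m)}+\sqrt{8x}\,\bigl(\rho_m+3\sqrt{\Delta_j}\bigr)+2x .
$$
Using $3\sqrt{8x\Delta_j}\le\Delta_j/2+36x$, we get, for all $j$ and $C$,
$$
G_C(m)-G_C(j)\le\Delta_m-\tfrac12\Delta_j+(C-1)(D_m-D_j)+w_m(D_j).
$$
The left-hand side is nonnegative at $j=\widehat m(C)$, which proves (5).

**Step 3: the two sides of the jump (proof of Eq. (3)–(4)).** Let $j=\widehat m(C)$. By (5), $1-C\le\eta_m(D_j)$ if $D_j<D_m$, and $C-1\le\eta_m(D_j)$ if $D_j>D_m$. The function $\eta_m$ is strictly increasing on $[0,D_m)$ and strictly decreasing on $(D_m,\infty)$. Hence $D_j<t<D_m$ forces $C>1-\eta_m(t)$, and $D_j>t>D_m$ forces $C<1+\eta_m(t)$. ∎

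On the same event, letting $t\downarrow T$ in (3) and taking $t=T$ in (4) gives
$$
\frac{\widehat C(T)}{\sigma^2}\ge1-\eta_m(T)\ \text{ if }D_m>T,
\qquad
\frac{\widehat C(T)}{\sigma^2}\le1+\eta_m(T)\ \text{ if }D_m<T.\tag{8}
$$

Theorem 1 contains both jump inequalities of the rejoinder, with their constants. Take $x=\gamma\log n\le n/900$, write $D=D_{m_1}$, and let $m_2$ attain $B'$. By (2),
$$
\sigma^2\eta_{m_1}\Bigl(\frac{9D}{10}\Bigr)\le\frac{\sqrt{nx}}{D}\bigl(57\sigma\sqrt B+41\sigma^2\bigr),
$$
$$
\sigma^2\eta_{m_2}\Bigl(\frac{D}{10}\Bigr)\le\frac{20n(B'-B)}{D}+\frac{\sqrt{nx}}{D}\bigl(114\sigma\sqrt{B'}+41\sigma^2\bigr).
$$

Unlike these bounds, Theorem 1 involves neither $n$ nor $B$. The first two conditions in (1) can be replaced by
$$
D\gg\log(2M)+\frac{\rho_{m_1}}{\sigma}\sqrt{\log(2M)}.\tag{9}
$$
Under (9), we obtain a necessary and sufficient condition for consistency:
$$
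\forall a\in(0,1),\ \ \frac{\widehat C(aD)}{\sigma^2}\xrightarrow{\ \mathbb P\ }1
\qquad\Longleftrightarrow\qquad
\forall a\in(0,1),\ \ \inf_{m:\,D_m\le aD}\Delta_m=o(\sigma^2D).\tag{10}
$$
To see this, let $x/\log(2M)\to\infty$ slowly enough that $w_{m_1}(D)=o(\sigma^2D)$. For sufficiency, apply (8) to $m_1$ and to the least biased model of dimension at most $aD/2$, and use (2). For necessity, fix $\eta>0$. If $\widehat C(aD)<(1+\eta)\sigma^2$, then (5) with $m=m_1$ yields a model $j$ with $D_j\le aD$ and $\Delta_j\le(2\eta+o(1))\sigma^2D$.

The next result shows that no variance estimator can avoid the term involving $\rho_{m_1}$, even when $B'=B$.

**Proposition 1.** *Let $D_n\to\infty$ with $D_n\le n/2$, let $\sqrt{\log n}\ll u_n\le\sqrt n$, and let $1<r_n\to r\in[1,\infty)$. Assume that*
$$
K:=\limsup_n\frac{(r_n-1)D_n}{u_n\sqrt{\log n}}<\sqrt{2r}-\sqrt{2(r-1)} .
$$
*There are collections of at most $n$ models, made of one model $m_1$ of dimension $D_n$ and of lines, with the following property. Let $\mathcal F_n$ be the set of signals for which $m_1$ minimizes the bias, $B'=B\le2r$, and $\max_m\rho_m\le2u_n$. For any test of $\sigma^2=1$ against $\sigma^2=r_n$, the two error probabilities, each maximized over $\mathcal F_n$, add up to at least $1-o(1)$.*

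*Proof.* Write $D=D_n$ and $p=n-D-1$. Take an orthonormal basis $v_0,\dots,v_D,v'_1,\dots,v'_p$. The models are $S_{m_1}=\operatorname{span}(v_0+v_1,v_2,\dots,v_D)$ and the $p$ lines $\mathbb R(v_0+v_i')$. Fix $h,h',h''$ such that
$$
\sqrt{2(r-1)}<h,\qquad h+K<h'<h''<\sqrt{2r},
$$
and let $F^0=u_nv_0+h\sqrt{\log n}\,v_1$.

**Step 1: two priors concentrated on $\mathcal F_n$.** For $\sigma^2\in\{1,r_n\}$, draw a vector from $\mathcal N(F^0,(r_n-\sigma^2)I_n)$, with coordinates $\alpha_0,\dots,\alpha_D,\beta_1,\dots,\beta_p$. Draw $J$ independently and uniformly in $\{1,\dots,p\}$. Define $F$ by replacing $\beta_J$ with
$$
a=\Bigl[(\alpha_0+\alpha_1)^2+2\sum_{i=2}^D\alpha_i^2\Bigr]^{1/2}-\alpha_0 .
$$
Then $2\|F_{m_1}\|^2=(\alpha_0+a)^2$, so line $J$ and $S_{m_1}$ have the same bias.

Both $\alpha_0$ and $\alpha_0+\alpha_1$ equal $u_n(1+o_{\mathbb P}(1))$. When the latter is positive,
$$
\alpha_1\le a\le\alpha_1+\frac{\sum_{i=2}^D\alpha_i^2}{\alpha_0+\alpha_1}.
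$$
Hence, with probability tending to one,
$$
\max_i|\beta_i|\le\sqrt{2(r_n-1)\log n}<a\le h'\sqrt{\log n}.
$$
Line $J$ is then the least biased line, so $m_1$ minimizes the bias and $B'=B$. Moreover, $B\le\|F\|^2/n\le r+o_{\mathbb P}(1)$ and $\max_m\rho_m\le2\|F_{m_1}\|=(\sqrt2+o_{\mathbb P}(1))u_n$. So both priors give $\mathcal F_n$ probability $1-o(1)$.

**Step 2: the two laws of $Y$ are close.** Under either prior, the first $D+1$ coordinates of $Y$ have the same law as under $\mathcal N(F^0,r_nI_n)$. Condition on them and on $\alpha$. The other coordinates then have density $p^{-1}\sum_i g(y_i)$ with respect to $\mathcal N(0,r_n)^{\otimes p}$, where $g$ is the density of $\mathcal N(a,\sigma^2)$ with respect to $\mathcal N(0,r_n)$.

Let $\bar g(y)=g(y)\mathbf 1\{|y|\le h''\sqrt{\log n}\}$, and let $\mu$ be its mean under $\mathcal N(0,r_n)$. Uniformly over $|a|\le h'\sqrt{\log n}$, we have $\mu\to1$ and $\|\bar g\|_\infty\le\sqrt{r_n}\,n^{(h'')^2/(2r_n)}=o(p)$. Under $\mathcal N(0,r_n)^{\otimes p}$, therefore,
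$$
\mathbb E\Bigl|\frac1p\sum_i g(y_i)-1\Bigr|\le\sqrt{\|\bar g\|_\infty/p}+2(1-\mu)\longrightarrow0 .
$$
Both laws of $Y$ are thus within $o(1)$ of $\mathcal N(F^0,r_nI_n)$ in total variation. With Step 1, this proves the claim. ∎

If $D_n\gg u_n\sqrt{\log n}$, one can take $r_n=1+u_n\sqrt{\log n}/D_n$. So the contribution of $\rho_m$ to $\eta_m$ has the right order, logarithm included.

With $u_n=\sqrt n$ and a fixed $r$ close to one, Proposition 1 rules out uniformly consistent estimation when $D_n=O(\sqrt{n\log n})$. When $D_n=o(\sqrt{n\log n})$, every $r>1$ is allowed, so even the order of magnitude of $\sigma^2$ is out of reach. The next two sections show that $F$ can nevertheless be estimated well from the jump.

## 2. Model selection without a consistent jump (Sections **2.5** and **8.2**)

Does the usual algorithm, which doubles the estimated minimal penalty, need any of the conditions (1)? It does not, as long as it competes with models of small dimension. Below, $c$ denotes an absolute constant that may change from line to line.

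**Theorem 2.** *Let $\delta>0$, let $\min_mD_m<T\le D_{m_1}-\delta N$, and set $\widetilde m=\widehat m(2\widehat C(T))$. For every $x>0$, with probability at least $1-3M^2e^{-x}$, for all $\zeta\in(0,1]$ and all $k\in\mathcal M$ with $D_k\le T-\delta N$,*
$$
L_{\widetilde m}-nB\le(1+\zeta)\,\frac{T+D_k}{T-D_k}\,(L_k-nB)+c\Bigl(\frac{\sigma\rho_{m_1}\sqrt x}{\delta}+\frac{\sigma^2x}{\zeta\delta^2}\Bigr).\tag{11}
$$

*Proof.* Take $\sigma=1$.

**Step 1: the event $\Omega_x$.** Let $\ell_k=L_k-nB=\Delta_k+\|\Pi_k\varepsilon\|^2$. For a pair $(j,k)$, write $A=\Pi_j-\Pi_k$ and
$$
d_{jk}=\|\widehat F_j-\widehat F_k\|^2,\qquad W_{jk}=\mathbb E\,d_{jk}=\operatorname{tr}(A^2)+\|F_j-F_k\|^2 .
$$
Let $\Omega_x$ be the event on which the conclusions of Theorem 1 hold for every $m$ and, for all $j,k$ and $C$,
$$
L_j-L_k\le G_C(j)-G_C(k)+(2-C)(D_j-D_k)+4\sqrt{xW_{jk}}+4x,\tag{12}
$$
$$
d_{jk}\ge W_{jk}-3\sqrt{xW_{jk}}-2x,\tag{13}
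$$
$$
|\ell_k-\Delta_k-D_k|\le D_k/2+4x.\tag{14}
$$
Inequality (12) does not depend on $C$. It follows from (6) with $v=AF$, because
$$
L_j-L_k=G_0(j)-G_0(k)+2\varepsilon^\top A\varepsilon+2\langle AF,\varepsilon\rangle .
$$
For (13), apply (6) to the matrix $-A^2$ and the vector $-2A^2F$, for which $\nu\le2W_{jk}$. For (14), apply it to $\pm\Pi_k$ with $v=0$. In total, (6) is used at most $\frac52M(M-1)+2M$ times, so $\mathbb P(\Omega_x)\ge1-3M^2e^{-x}$.

**Step 2: cost of a misplaced jump.** Work on $\Omega_x$, and put $j=\widetilde m$, $\widehat C=\widehat C(T)$ and $Z=\ell_j+\ell_k+\rho_{m_1}^2+x$. By (2), (7), (14) and $\|F_j-F_k\|\le\rho_k+3\sqrt{\Delta_j}$, each of $D_j$, $D_k$, $\rho_k^2$ and $W_{jk}$ is at most $cZ$. By (8),
$$
(1-\widehat C)(D_j-D_k)\le D_j\eta_{m_1}(T)+D_k\eta_k(T)
\le\frac{D_k\Delta_k}{T-D_k}+\frac{D_jw_{m_1}(T)+D_kw_k(T)}{\delta N}.
$$
For any two models $i,m$, we have $D_iw_m(T)/N\le\sqrt{8xD_i}+\rho_m\sqrt{8x}+38x$. So the last fraction is at most $c\sqrt{xZ}/\delta$.

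**Step 3: conclusion.** Apply (12) with $C=2\widehat C$, for which $G_C(j)\le G_C(k)$. Since $\Delta_k\le\ell_k$ and $\delta\le1$,
$$
\ell_j\le\frac{T+D_k}{T-D_k}\,\ell_k+\frac{c\sqrt{xZ}}{\delta}
\le\frac{T+D_k}{T-D_k}\,\ell_k+\frac\zeta3(\ell_j+\ell_k)+c\Bigl(\frac{\rho_{m_1}\sqrt x}{\delta}+\frac{x}{\zeta\delta^2}\Bigr).
$$
Rearranging and using $(1+\zeta/3)/(1-\zeta/3)\le1+\zeta$ gives (11). ∎

To identify the jump, the rejoinder assumes $D_{m_1}>10N/17$. Under that assumption we can take $T=N/2$ and $\delta=1/12$. Since $\rho_{m_1}\le2\sqrt{\min_mL_m}$, Theorem 2 then gives $L_{\widetilde m}/\min_mL_m\to1$ in probability whenever the oracle has dimension $o_{\mathbb P}(N)$ and loss much larger than $\sigma^2\log(2M)$.

For instance, let $S_m$ be spanned by the first $m$ coordinates, $0\le m\le n$, and let every coordinate of $F$ equal $\sigma/\sqrt2$. The bias decreases linearly, so consistency in the sense of (10) fails. Yet $m\mapsto L_m$ is a random walk with positive drift, so the oracle has dimension $O_{\mathbb P}(1)$ and $\widetilde m$ is first-order optimal. The failure conjectured in Section **2.5** for non-constant bias thus occurs for variance estimation, but need not occur for model selection.

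## 3. Leading constant one, up to a sharp bias threshold (Section R.1)

When $B$ is large, a factor $1+o(1)$ in front of the oracle loss can hide all the differences between the models. A leading constant equal to one avoids this. Selection rules cannot in general reach it with a logarithmic remainder, even for known $\sigma$ (see Bellec, 2018, Section 3). We therefore use the same jump to calibrate a convex combination.

### 3.1. An oracle inequality

Recall that $d_{jk}=\|\widehat F_j-\widehat F_k\|^2$. For $C\ge0$ and a probability vector $\theta$ on $\mathcal M$, define
$$
U_C(j,k)=G_C(j)-G_C(k)+\tfrac12d_{jk}+\tfrac12\operatorname{sign}(D_j-D_k)\min\{d_{jk},\,C|D_j-D_k|\},
$$
$$
\Phi_C(\theta)=\max_k\sum_j\theta_jU_C(j,k)-V(\theta),\qquad V(\theta)=\tfrac12\sum_{j,k}\theta_j\theta_kd_{jk}.
$$
Since $V(\theta)=\sum_j\theta_j\|\widehat F_j\|^2-\|\sum_j\theta_j\widehat F_j\|^2$, the function $\Phi_C$ is convex. Let
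$$
\widetilde F_C=\sum_j\widehat\theta_j\widehat F_j,\qquad\widehat\theta\in\operatorname*{argmin}_\theta\Phi_C(\theta).
$$
By strict convexity of the squared norm, $\widetilde F_C$ does not depend on the choice of minimizer.

**Theorem 3.** *For every $x>0$, the following hold with probability at least $1-3M^2e^{-x}$.*

*(i) For all $\kappa\in(0,1/2]$ and $C\in[(1+\kappa)\sigma^2,(2-\kappa)\sigma^2]$,*
$$
\|\widetilde F_C-F\|^2\le\min_mL_m+\frac{52\sigma^2x}{\kappa}.\tag{15}
$$

*(ii) Let $T$ and $\delta>0$ satisfy*
$$
\min_m\Bigl\{\frac{\Delta_m}{\sigma^2}+D_m\Bigr\}+\delta N\ \le\ T\ \le\ D_{m_1}-\delta N .\tag{H}
$$
*Then the data-driven estimator $\widetilde F=\widetilde F_{(1+\delta/3)\widehat C(T)}$ satisfies*
$$
\|\widetilde F-F\|^2\le\min_mL_m+\frac{1400\,\sigma^2x}{\delta^3}.\tag{16}
$$

*Proof.* Take $\sigma=1$ and work on the event $\Omega_x$ from the proof of Theorem 2.

**Step 1: reduction to pairs.** The function $f(\theta,\mu)=\sum_{j,k}\theta_j\mu_kU_C(j,k)-V(\theta)$ is continuous on a product of two simplices, convex in $\theta$ and affine in $\mu$. Since $U_C(j,k)+U_C(k,j)=d_{jk}$, we have $f(\mu,\mu)=0$. By the minimax theorem,
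$$
\Phi_C(\widehat\theta)=\min_\theta\max_\mu f(\theta,\mu)=\max_\mu\min_\theta f(\theta,\mu)\le0 .
$$
Also, $\|\widetilde F_C-F\|^2=\sum_j\widehat\theta_jL_j-V(\widehat\theta)$. Hence, for every $k$,
$$
\|\widetilde F_C-F\|^2\le L_k+\sum_j\widehat\theta_j\bigl[L_j-L_k-U_C(j,k)\bigr].\tag{17}
$$

**Step 2: control of one pair (proof of Eq. (15)).** Let $C\in[1+\kappa,2-\kappa]$. Write $q=|D_j-D_k|$, $W=W_{jk}$ and $y=(W-2q)_+$. By (7),
$$
W\ge q,\qquad y\ge(\|F_j-F_k\|^2-N)_+ .
$$
We have $U_C(j,k)=G_C(j)-G_C(k)+\psi(d_{jk})$, where
$$
\psi(d)=\tfrac12(d-Cq)_++\min\{d,Cq\}\,\mathbf 1\{D_j>D_k\}.
$$
This function is nondecreasing and $1$-Lipschitz. So (12) and (13) give
$$
L_j-L_k-U_C(j,k)\le(2-C)(D_j-D_k)-\psi(W)+7\sqrt{xW}+6x .
$$
If $D_j>D_k$, then $\psi(W)\ge q+y/2$ and $2-C\le1-\kappa$. Otherwise, $\psi(W)\ge y/2$ and $2-C\ge\kappa$. In both cases,
$$
(2-C)(D_j-D_k)-\psi(W)\le-\kappa q-y/2 .
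$$
Furthermore,
$$
7\sqrt{xW}\le7\sqrt{2xq}+7\sqrt{xy}\le\kappa q+\frac{49x}{2\kappa}+\frac y4+49x .
$$
As $\kappa\le1/2$, we obtain $L_j-L_k-U_C(j,k)\le52x/\kappa-y/4$.

The map $C\mapsto U_C(j,k)$ is $(3N/2)$-Lipschitz. Thus (17) yields, for *every* $C\ge0$ and every $k$,
$$
\|\widetilde F_C-F\|^2\le L_k-\frac14\sum_j\widehat\theta_j\bigl(\|F_j-F_k\|^2-N\bigr)_++R(C),\tag{18}
$$
where
$$
R(C)=\frac{52x}{\kappa}+\frac{3N}{2}\operatorname{dist}\bigl(C,[1+\kappa,2-\kappa]\bigr).
$$
This proves (i). For (ii), we show that whenever the jump can be far from its target, the negative term in (18) pays for the error.

**Step 3: gain from averaging.** Assume (H), which forces $\delta\le1/2$, and let $m^*$ attain the minimum in (H). Let $m\in\{m_1,m^*\}$ attain $\rho:=\max\{\rho_{m_1},\rho_{m^*}\}$, and note that $\Delta_m\le N$. Let $m'$ attain the maximum defining $\rho_m$. Then $\|F_m-F_{m'}\|=\rho+3\sqrt{\Delta_{m'}}$, so for all $j$,
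$$
\tfrac12\bigl(\|F_j-F_m\|^2+\|F_j-F_{m'}\|^2\bigr)\ge\tfrac14\|F_m-F_{m'}\|^2\ge\tfrac14(\rho^2+9\Delta_{m'}).
$$
Average (18) over $k\in\{m,m'\}$. Using (14) and $\min_kL_k\ge nB$, we get
$$
\begin{aligned}
\|\widetilde F_C-F\|^2-\min_kL_k
&\le\frac{\Delta_m+\Delta_{m'}}2+\frac{3N}2+4x-\frac{\rho^2+9\Delta_{m'}}{16}+\frac N4+R(C)\\
&\le\frac{9N}4+4x-\frac{\rho^2}{16}+R(C).
\end{aligned}
$$
By (18), the left-hand side is also at most $R(C)$. Therefore
$$
\|\widetilde F_C-F\|^2-\min_kL_k\le R(C)-g,\qquad g=\Bigl(\frac{\rho^2}{16}-\frac{9N}4-4x\Bigr)_+ .\tag{19}
$$

**Step 4: error of the jump (proof of Eq. (16)).** The definition of $g$ gives $\rho\le4\sqrt g+6\sqrt N+8\sqrt x$. Hence $w_{m_1}(T)$ and $w_{m^*}(T)$ are both at most
$$
w:=20\sqrt{xN}+12\sqrt{xg}+61x .
$$
By (H), $D_{m_1}-T\ge\delta N$ and $\delta N\le T-D_{m^*}\le N$. Moreover,
$$
\Delta_{m^*}\le T-D_{m^*}-\delta N\le(1-\delta)(T-D_{m^*}).
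$$
So (8) gives
$$
1-\frac{w}{\delta N}\le\widehat C(T)\le2-\delta+\frac{w}{\delta N}.
$$

Take $C=(1+\delta/3)\widehat C(T)$ and $\kappa=\delta/6$. Since $1+\delta/3\le7/6$ and $(1+\delta/3)(2-\delta)\le2-\delta/3$,
$$
R(C)\le\frac{312x}{\delta}+\Bigl(\frac{7w}{4\delta}-\frac{\delta N}4\Bigr)_+ .
$$
Finally,
$$
\frac{7w}{4\delta}\le\frac{35\sqrt{xN}+21\sqrt{xg}+107x}{\delta}
\le\frac{\delta N}4+\frac{1225x}{\delta^3}+g+\frac{111x}{\delta^2}+\frac{107x}{\delta}.
$$
As $\delta\le1/2$, this gives $R(C)\le g+1400x/\delta^3$, and (19) concludes the proof. ∎

Note that $\Delta_m+\sigma^2D_m=\mathbb EL_m-nB$. So (H) says that $\sigma^2T$ separates, with a margin, the smallest excess risk in the collection from the excess risk of $m_1$. It puts no restriction on $n$, $B$, $\rho_{m_1}$ or the size of $N$.

The choice $T=N/2$, $\delta=1/12$ satisfies (H) as soon as
$$
D_{m_1}>\frac{10}{17}N\qquad\text{and}\qquad B'-B\le\frac{\sigma^2N}{3n}.
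$$
Compared with (1), the first two conditions are removed and the third is relaxed to a fixed constant. Compared with Eq. **(18)**, which is the oracle inequality retained in the rejoinder, the leading constant becomes exactly one. In particular, (16) holds over the classes of Proposition 1, including those on which $\sigma^2$ cannot be estimated.

Since $\widetilde F$ does not depend on $x$, integrating (16) gives
$$
\mathbb E\|\widetilde F-F\|^2\le\mathbb E\min_mL_m+\frac{1400\,\sigma^2}{\delta^3}\bigl(1+\log(3M^2)\bigr).\tag{20}
$$
For fixed $\delta$, this remainder has the order $\sigma^2\log M$ of the minimax price of aggregation with known variance (Bellec, 2018, Theorem 2.1 and Proposition 2.1).

### 3.2. Sharpness of the threshold

Suppose now that $S_{m_1}$ contains all the models, and fix $m_2\in\mathcal M$ with $D_{m_2}\le N/2$. For $\lambda>0$, let $\mathcal P(\lambda)$ be the set of pairs $(F,\sigma)$ such that $\Delta_{m_2}\le\lambda\sigma^2(N-D_{m_2})$. Define
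$$
\mathcal R(\lambda)=\inf_{\bar F}\ \sup_{(F,\sigma)\in\mathcal P(\lambda)}\frac{\mathbb E\|\bar F-F\|^2-\min_m\mathbb EL_m}{\sigma^2}.
$$
The infimum is over estimators with values in $S_{m_1}$. This covers every data-driven selection or linear combination of the $\widehat F_m$, and all estimators when $S_{m_1}=\mathbb R^n$.

**Theorem 4.** *For every such collection,*
$$
\mathcal R(\lambda)\le\frac{c\log(2M)}{(1-\lambda)^3}\quad\text{if }\lambda<1,
\qquad\qquad
\mathcal R(\lambda)\ge\frac{(\lambda-1)^2N}{340}\quad\text{if }1<\lambda\le2\text{ and }N\ge N_0(\lambda),
$$
*where $N_0(\lambda)$ depends only on $\lambda$.*

*Proof.* For $\lambda<1$, (H) holds throughout $\mathcal P(\lambda)$ with $\delta=(1-\lambda)/4$ and $T=(1-\delta)N$. The upper bound follows from (20).

For the lower bound, put $a=\lambda-1$, $r=2+a/2$, $q=N-D_{m_2}$, $P=\Pi_{m_2}$ and $Q=\Pi_{m_1}-P$. Let $\bar F$ be an estimator for which the supremum is at most $R\in[0,\infty)$.

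**Step 1: two priors giving the same law of $Y$.** Fix $\Lambda>r$. For $s\in\{1,r\}$, let $\mathbb E_s$ correspond to
$$
\sigma^2=s,\qquad F\sim\mathcal N\bigl(0,(\Lambda-s)P+(r-s)(I_n-P)\bigr).
$$
In both cases $Y\sim\mathcal N(0,\Lambda P+r(I_n-P))$. Given $(Y,QF)$, the vector $PF$ has covariance $s(1-s/\Lambda)P$, so
$$
\mathbb E_s\bigl[\|P(\bar F-F)\|^2\mid Y,QF\bigr]\ge s(1-s/\Lambda)D_{m_2}.\tag{21}
$$

**Step 2: comparison with each model.** For $s=r$, we have $F\in S_{m_2}$. Comparison with $m_2$ gives $\mathbb E_r\|\bar F-F\|^2\le r(D_{m_2}+R)$. By (21),
$$
\mathbb E_1\|Q\bar F\|^2=\mathbb E_r\|Q\bar F\|^2\le rR+r^2D_{m_2}/\Lambda .
$$
For $s=1$, we have $\Delta_{m_2}=\|QF\|^2\sim(1+a/2)\chi^2_q$. On the event $E=\{\|QF\|^2\le\lambda q\}$, the pair $(F,1)$ belongs to $\mathcal P(\lambda)$. Since $\bar F\in S_{m_1}$, comparison with $m_1$ gives $\mathbb E_1[\|\bar F-F_{m_1}\|^2\mid F]\le N+R$ on $E$. By (21) again,
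$$
\mathbb E_1\bigl[\mathbf 1_E\|Q(\bar F-F)\|^2\bigr]\le q+R+D_{m_2}/\Lambda .
$$

**Step 3: conclusion.** By Minkowski's inequality, letting $\Lambda\to\infty$,
$$
\bigl(\mathbb E_1[\mathbf 1_E\|QF\|^2]\bigr)^{1/2}\le\sqrt{rR}+\sqrt{q+R}\le\sqrt q+(1+\sqrt r)\sqrt R .
$$
As $q\to\infty$, the left-hand side divided by $\sqrt q$ tends to $\sqrt{1+a/2}>1+a/5$. Since $r\le5/2$ and $q\ge N/2$, for $N\ge N_0(\lambda)$ we get
$$
R\ge\frac{a^2q}{25(1+\sqrt r)^2}\ge\frac{a^2N}{340}.\qquad∎
$$

In the notation of the rejoinder, the transition takes place at
$$
B'-B=\frac{\sigma^2(D_{m_1}-D_{m_2})}{n}.
$$
Below this level, the jump leads to a logarithmic remainder. Above it, every combination of the $\widehat F_m$ can lose a fixed fraction of the variance of the largest model.

The lower bound uses only the two variances $1$ and $2+a/2$. So the range $(1,2)$ for $C/\sigma^2$ in Theorem 3(i) is also maximal: no estimator with values in $S_{m_1}$ has such a guarantee over a range whose endpoints have a ratio above two.

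## 4. Related procedures (Section **6**)

### 4.1. Minimal penalties

The slope heuristics is due to Birgé and Massart (2007). Comparing $\widehat m(C)$ with one large and one small model, as we do in Theorem 1, is the method of Arlot (2019a,b).

When one model contains all the others, a jump result free of $n$ and $B$ can already be obtained by applying Theorem **1** inside that model. Massart and Rivoirard (2025) prove a cut-off for such collections under Rademacher noise. The contribution of Section 1 is the quantity $\rho_m$, which covers general collections, together with the converse in (10) and Proposition 1.

### 4.2. Selection and aggregation with unknown variance

The factor $(T+D_k)/(T-D_k)$ in (11) is that of Akaike's (1970) FPE, with $T$ in place of $n$. Baraud, Giraud and Huet (2009) analyze criteria of that type. Giraud (2008) extends the mixtures of Leung and Barron (2006) to an unknown variance. Their oracle inequalities have a leading constant greater than one.

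The closest result to Theorem 3 that we know of is Theorem 6.2 of Bellec (2018). It gives leading constant one for $Q$-aggregation (Dai, Rigollet and Zhang, 2012) of projection estimators, provided an estimator with $|\widehat\sigma^2-\sigma^2|\le\sigma^2/8$ is supplied. We borrow from that paper the reduction to pairs and the use of $d_{jk}$ to absorb both the noise and, through (7), the error on the variance.

Indeed, if the minimum in $U_C$ is replaced by $C|D_j-D_k|$, then $\Phi_C(\theta)\le0$ is the optimality condition of $Q$-aggregation with penalty $\frac32CD_m$. With the truncation, the tolerated ratio of variances goes from $9/7$ in Bellec's theorem to any number below the optimal value $2$. Part (ii) of Theorem 3 needs no accurate variance estimator at all.

Three other ideas have earlier sources. Minimizing the worst pairwise comparison is the principle behind $\rho$-estimators (Baraud, Birgé and Sart, 2017). That near-minimizers are either close together or improved by averaging is used by Lecué and Mendelson (2009); here that gain pays for the error of the jump. Hiding a change of variance in a Gaussian prior, as in our two lower bounds, is a classical device.

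## 5. Open problems (Section **8**)

The estimator of Theorem 3(ii) takes $T$ and $\delta$ as inputs. In the setting of Theorem 4, taking $T=(1-\delta)N$ with $\delta\to0$ slowly covers every fixed $\lambda<1$, at the price of an arbitrarily slowly growing factor in the remainder. We have not determined the best dependence on $1-\lambda$, nor the order of $\mathcal R(1)$, and the numerical constants are not optimized.

Our bounds are informative when $\log M$ is small compared with $N$. For richer collections the minimal penalty itself changes (Section **8.3.4**), and we leave open the corresponding bias threshold.
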